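# Nested Stochastic Accelerated ADMM and the Optimal Use of Quadrature in Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linearly constrained composite problems whose smooth convex part is an expectation under a known distribution. As in importance sampling, the algorithm chooses the scenarios at which gradients are queried. We assume that the scenario gradient, viewed as an element of a seminormed space of integrands, is Lipschitz continuous in the decision variable. Suppose that one integral over this space can be computed to accuracy $\epsilon$ with $O(\epsilon^{-p})$ evaluations, where $0<p<2$. We construct a nested accelerated ADMM that reaches expected primal residual $\epsilon$ with $O(\epsilon^{-p})+\epsilon^{-1/2-o(1)}$ expected queries in total. If a multiplier exists, the expected feasibility violation is $O(\epsilon)$. The feasible set may be unbounded. For every space with an integrable envelope, the optimal dimension-free exponent of optimization is therefore the larger of $1/2$ and the exponent of integration. For $C^r$ integrands on a cube, we also determine the complexity when the Lipschitz assumption is replaced by boundedness, and show that it is polynomially larger.

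**Keywords** Stochastic ADMM · Importance sampling · Quadrature · Variance reduction · Oracle complexity

**Mathematics Subject Classification** 90C15 · 90C25 · 90C60 · 65D32

## 1 Introduction

Stochastic variants of the alternating direction method of multipliers (ADMM) minimize an expected loss plus a structured regularizer without computing the expectation. In accelerated variants, the smoothness of the loss contributes $O(1/N^2)$ to the error after $N$ gradient queries, while sampling contributes $O(1/\sqrt N)$. Chen, Chen, Ouyang and Pasiliao [1] addressed the second, dominant term by letting the algorithm choose the distribution of its samples. Their method, SAI, applies to continuous random variables and unbounded feasible sets. It improves the constant in the sampling term but not its order.

An algorithm that may choose its samples can do much better on a single integral. For regular integrands, quadrature errors decay faster than $1/\sqrt N$. An accelerated method, however, needs about $\epsilon^{-1/2}$ gradients, each of which is an integral, and it is sensitive to their errors. This raises the question of how much of the gain survives in optimization.

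We show that essentially all of it survives if the scenario gradient is Lipschitz in the decision variable with respect to the seminorm that controls the quadrature error. The whole optimization then costs a constant multiple of *one* quadrature at the target accuracy, plus the cost of deterministic optimization up to a subpolynomial factor. We also show that this is false if the scenario gradient is merely bounded in that seminorm.

Section 2 states the problem and reviews earlier work. Section 3 presents the algorithm and the main results, which are proved in Sect. 4. Section 5 gives examples, and Sect. 6 concludes.

## 2 Problem Formulation and Related Works

We consider the problem studied in [1],

$$\Phi^*:=\min_{x\in X,\;y\in Y}\{f(x)+g(y):\ Kx+By=c\},\qquad f(x)=\mathbb E_{\xi\sim P}[F(x,\xi)].\tag{1}$$

Here $X\subseteq\mathbb R^n$ and $Y$ are closed convex sets, $g$ is proper, closed and convex, and $P$ is a known distribution on a set $\Xi$. The function $f$ is convex, and $\nabla f(x)=\mathbb E[\nabla_xF(x,\xi)]$ is $L$-Lipschitz on $X$. The individual functions $F(\cdot,\xi)$ need not be convex.

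A *query* at a chosen pair $(x,\xi)\in X\times\Xi$ returns $F(x,\xi)$ and $\nabla_xF(x,\xi)$. As in [1], we start from a feasible pair $(x_0,y_0)$ and assume that the ADMM subproblems can be solved.

Regularity in $\xi$ is measured by a seminorm $|\cdot|_{\mathcal H}$, given for each $n$ on a linear space of maps $h:\Xi\to\mathbb R^n$. Throughout, constant maps have seminorm zero, and there are a point $\xi_0$ and a positive envelope $J$, both independent of $n$, such that

$$\|h(\xi)-h(\xi_0)\|\le J(\xi)\,|h|_{\mathcal H},\qquad \bar J:=\mathbb E[J(\xi)]<\infty.\tag{2}$$

Our main assumption is that, for known $\sigma,\delta>0$ and all $x,x'\in X$,

$$|\nabla_xF(x_0,\cdot)|_{\mathcal H}\le\sigma,\qquad|\nabla_xF(x,\cdot)-\nabla_xF(x',\cdot)|_{\mathcal H}\le\delta\|x-x'\|.\tag{3}$$

For a $C^r$ seminorm, the second condition holds when the Hessian in $x$ has $r$ bounded derivatives in $\xi$. It is not implied by the assumptions of [1].

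Stochastic ADMM was analyzed in [2]. The accelerated methods in [1,3] build on [4,5], and their query bounds are of order $\epsilon^{-2}$. There are three established ways to exploit regularity in $\xi$. To compare them, suppose that one integral costs $\epsilon^{-p}$ evaluations.

The first replaces each stochastic gradient by a randomized quadrature, as in [6]. With acceleration, this gives $O(\epsilon^{-1/2-3p/4})$ queries; see Sect. 4.5.

The second fixes one quadrature rule and minimizes the resulting finite sum [7,8]. Even with smooth convex components and a positive rule with $k=\epsilon^{-p}$ nodes that is accurate uniformly in $x$, the optimal finite-sum bound is $k+\sqrt{k/\epsilon}$ up to logarithms [9,10]. This is polynomially larger than our bound whenever $p<1$.

The third builds control variates from similarities between scenarios [11]. Nobile, Raviola and Schaeffer [12] fit them by least squares and obtain, for strongly convex objectives, rates governed by the approximability of the gradient at the solution. The recent preprint [13] reuses gradients to reach the root-mean-square rate of Lipschitz quadrature, and proves optimality by a reduction to integration. These two works are the closest to ours in aim. Multilevel accuracy schedules for linearly convergent iterations are studied in [14]. To our knowledge, the optimal exponent for merely convex objectives has not been determined for general spaces of integrands.

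Several of our tools come from earlier work. The ADMM parameters generalize those of [1,5]. Nesting accelerated methods through affine changes of variables comes from gradient sliding [15,16], where the objective has a fixed number of convex terms with exact gradients. Nested gradient differences were used for nonconvex problems in [17], and acceleration for convex sums of nonconvex functions is studied in [18]. Our lower bound adapts constructions from [10,19,20,21]. The step that makes these tools work together is Lemma 4.3. It charges all quadrature errors at one depth of the nesting to the proximal terms of the preceding depth.

### 2.1 Contributions

First, under (3), we convert any quadrature scheme of exponent $p<2$, or any unbiased one with $p=2$, into an ADMM whose query cost is the *sum* of an integration cost and a deterministic optimization cost. The latter carries an extra factor, which is polylogarithmic for $p\ne1/2$ and subpolynomial for $p=1/2$. We bound the primal residual and the feasibility violation separately, and the query count does not depend on $K$.

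Second, we prove that the resulting exponent is optimal in high dimension for every seminorm satisfying (2). For $C^r$ integrands under the uniform distribution on $[0,1]^s$, with $r<3s/2$, the bounds match up to constants.

Third, we determine the complexity for $C^r$ integrands when the scenario gradient is only bounded in $\mathcal H$, which is the direct analogue of the assumption in [1]. The additive bound fails there for every $r\ge1$.

### 2.2 Notations

We assume that (1) has a solution $(x^*,y^*)$. We write $D_*=\|x_0-x^*\|$, and $D>0$ denotes a known upper bound on $D_*$. A *multiplier* is a vector $\lambda^*$ such that
$$f(x)+g(y)-\Phi^*\ge\langle\lambda^*,Kx+By-c\rangle\quad\text{on }X\times Y.$$
Norms without subscripts are Euclidean or operator norms. We write $Ph=\int h\,dP$. All maps and algorithms are assumed measurable.

## 3 Nested Stochastic Accelerated ADMM with Quadrature

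### 3.1 From Importance Sampling to Quadrature

**Definition 3.1** A *quadrature scheme of exponent $p$* is a family $\{Q_\theta\}_{\theta>0}$ of algorithms, possibly randomized and adaptive, with the following property. Whenever $|h|_{\mathcal H}\le1$, the algorithm $Q_\theta$ evaluates $h$ at no more than $C_0(1+\theta^{-p})$ points on average, and
$$\mathbb E\|Q_\theta(h)-Ph\|^2\le\theta^2.$$
The constant $C_0$ is independent of $n$. The scheme is *unbiased* if $\mathbb E[Q_\theta(h)]=Ph$ for all such $h$.

Given a known bound $b\ge|h|_{\mathcal H}$ with $b>0$, we put $Q_\theta^b(h)=b\,Q_\theta(h/b)$. Its root-mean-square error is at most $\theta b$. We also put $Q_\theta^0(0)=0$.

Importance sampling is the basic example. Draw $\xi_1,\dots,\xi_k$ independently with density $J/\bar J$ relative to $P$, which is the weight used in [1]. By (2),

$$h(\xi_0)+\frac1k\sum_{i=1}^k\frac{\bar J}{J(\xi_i)}\big(h(\xi_i)-h(\xi_0)\big)\tag{4}$$

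is unbiased and has root-mean-square error at most $\bar J/\sqrt k$. Hence an unbiased scheme of exponent $2$ always exists.

For a second example, let $\Xi=[0,1]^s$, let $r\ge1$ be an integer, and put

$$|h|_{\mathcal H}=\max_{1\le|\alpha|\le r}\ \sup_\xi\|\partial^\alpha h(\xi)\|.\tag{5}$$

Piecewise polynomial interpolation $I_kh$ on $k$ equal subcubes uses $O(k)$ values and has uniform error $O(k^{-r/s})|h|_{\mathcal H}$. The constant is independent of $n$, since the scalar estimate applies to $\langle u,h\rangle$ for every unit vector $u$. Integrate $I_kh$ exactly, and estimate $P(h-I_kh)$ from $k$ samples. This classical construction [21,22] is unbiased and has exponent

$$p=\frac{2s}{s+2r}.\tag{6}$$

For $p<2$, unbiasedness is no restriction, by the randomization of Rhee and Glynn [23].

**Lemma 3.1** *If there is a scheme of exponent $p\in(0,2)$, then there is an unbiased scheme of exponent $p$.*

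*Proof* Let $Z_j=Q_{\theta2^{-j}}(h)$ for $j\ge0$. Draw an independent index $I\ge1$ with probabilities $\varpi_j\propto2^{-j(1+p/2)}$. Return $Z_0+(Z_I-Z_{I-1})/\varpi_I$, computing only the terms that appear.

We have $\mathbb E\|Z_j-Z_{j-1}\|^2\le9\theta^24^{-j}$ and $\sum_j4^{-j}/\varpi_j<\infty$, so the mean squared error is $O(\theta^2)$. The mean telescopes to $\lim_j\mathbb E[Z_j]=Ph$. The expected cost is $O(1+\theta^{-p})$ because $\sum_j\varpi_j2^{jp}<\infty$. It remains to rescale $\theta$. □

### 3.2 The Nested Algorithm

Fix positive integers $m,T_1,\dots,T_m$ and $M$. Consider a tree with root $\emptyset$ in which each node $v$ of depth $\ell-1$ has the children $v1,\dots,vT_\ell$. Let $V_\ell$ be the set of nodes of depth $\ell$, ordered lexicographically. Put

$$N_\ell=|V_\ell|=T_1\cdots T_\ell,\qquad\omega_\ell=2^\ell/N_\ell,\qquad\omega=\omega_m/M.$$

The algorithm traverses the tree depth first and performs $M$ ADMM steps at each leaf. It uses the following quantities.

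*Weights.* Let $W_\emptyset=1$, and for $v\in V_{\ell-1}$ let
$$W_{vi}=\frac{2i}{T_\ell(T_\ell+1)}\,W_v.$$
A step $t$ performed at the leaf $u$ has weight $w_t=W_u/M$. We write $t\in v$ if $u$ equals $v$ or descends from it. Then $\sum_{t\in v}w_t=W_v$, and we put $\bar x_v=W_v^{-1}\sum_{t\in v}w_tx_t$.

*Proximal centers.* If $v$ is the first node of its depth, let $z_v=x_0$. Otherwise let $z_v=\bar x_{v^-}$, where $v^-$ is the preceding node of the same depth.

*Query points.* Let $a_i=2/(i+1)$, $x^{\rm ag}_{v,0}=x_0$, and

$$x^{\rm ag}_{v,i}=(1-a_i)x^{\rm ag}_{v,i-1}+a_i\bar x_{vi}=\frac2{i(i+1)}\sum_{j\le i}j\,\bar x_{vj}.$$

Define affine maps of $X$ into itself, and the query points, by

$$\pi_\emptyset(x)=x,\qquad\pi_{vi}(x)=\pi_v\big((1-a_i)x^{\rm ag}_{v,i-1}+a_ix\big),\qquad x_v^{\rm md}=\pi_v(z_v).\tag{7}$$

Both $\pi_v$ and $z_v$ are known when the traversal enters $v$. We write $\Delta_{vi}=x^{\rm md}_{vi}-x^{\rm md}_v$.

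---

**Algorithm 1** Nested Stochastic Accelerated ADMM

1. Set $\lambda_0=0$, $t=0$ and $G_\emptyset=Q^{\sigma}_{\tau_0/\sigma}\big(\nabla_xF(x_0,\cdot)\big)$.

2. Traverse the tree. On entering a node $vi\in V_\ell$, use fresh randomness to compute
$$G_{vi}=G_v+Q^{\delta\|\Delta_{vi}\|}_{\tau_\ell/\delta}\big(\nabla_xF(x^{\rm md}_{vi},\cdot)-\nabla_xF(x^{\rm md}_v,\cdot)\big).\tag{8}$$

3. At each leaf $u$, reached along the path $u_0=\emptyset,u_1,\dots,u_m=u$, repeat the following $M$ times. Increase $t$ by one, and compute
$$x_t=\operatorname*{argmin}_{x\in X}\ \langle G_u-K^T\lambda_{t-1},x\rangle+\frac{\rho\omega}{2w_t}\|Kx+By_{t-1}-c\|^2+\sum_{\ell=0}^m\frac{\eta_\ell}{2W_{u_\ell}}\|x-z_{u_\ell}\|^2,\tag{9}$$
$$y_t\in\operatorname*{argmin}_{y\in Y}\ g(y)-\langle\lambda_{t-1},By\rangle+\frac{\rho\omega}{2w_t}\|Kx_t+By-c\|^2,\tag{10}$$
$$\lambda_t=\lambda_{t-1}-\frac{\rho w_t}{\omega}(Kx_t+By_t-c).\tag{11}$$

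4. Output $\bar x=\sum_tw_tx_t$ and $\bar y=\sum_tw_ty_t$.

---

The proximal terms in (9) combine into one quadratic, so the subproblems have the same form as in SAI. For $m=M=1$, the penalty and dual step are those of [1, Theorem 3.1] with $N=T_1+1$. The purpose of the tree is to reserve accurate quadratures for the few nodes near the root.

**Theorem 3.1** *Suppose that (3) holds and the scheme is unbiased. Let $\beta,\rho,\tau_0>0$ and $\beta_\ell=2^{-\ell}\beta$, and set*

$$\eta_\ell=\beta_\ell\ \ (\ell<m),\qquad\eta_m=\beta_m+L\omega_m^2,\qquad\tau_\ell=8^{-\ell}\beta\sqrt{T_\ell}\,N_{\ell-1}^2\ \ (\ell\ge1).\tag{12}$$

*Then*

$$\mathbb E\Big[f(\bar x)+g(\bar y)-\Phi^*+\frac\rho{2\omega}\|K\bar x+B\bar y-c\|^2\Big]\le\Big(\beta+\frac{L\omega_m^2}2+\frac{\rho\omega\|K\|^2}2\Big)D_*^2+\frac{\tau_0^2}\beta.\tag{13}$$

A suitable choice of the tree gives our main result. For $\kappa\ge2$, write

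$$\Lambda(\kappa)=(\log_2\kappa)^{\chi}\ \text{ if }p\ne\tfrac12,\qquad\Lambda(\kappa)=2^{\chi\sqrt{\log_2\kappa}}\ \text{ if }p=\tfrac12,$$

where $\chi$ is a sufficiently large constant depending only on $p$.

**Theorem 3.2** *Suppose that (3) holds and an unbiased scheme of exponent $p\in(0,2]$ is available. Let $\epsilon,D_\lambda>0$ and $\kappa=2+(L+\delta)D^2/\epsilon$. The parameters of Algorithm 1 can be chosen so that*
$$\mathbb E[f(\bar x)+g(\bar y)-\Phi^*]\le\epsilon,$$
*and the expected number of queries is*

$$O\left(\Lambda(\kappa)\sqrt\kappa+\Big(\frac{\sigma D+\delta D^2}{\epsilon}\Big)^{p}\right).\tag{14}$$

*The number of ADMM steps is $O\big(\Lambda(\kappa)(\sqrt\kappa+\|K\|DD_\lambda/\epsilon)\big)$. If there is a multiplier with $\|\lambda^*\|\le D_\lambda$, then also*
$$\mathbb E\|K\bar x+B\bar y-c\|\le3\epsilon/D_\lambda.$$
*The implied constants depend only on $p$ and $C_0$.*

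Restarting gives the corresponding result under strong convexity.

**Corollary 3.1** *Under the assumptions of Theorem 3.2, suppose that $g$ and the equality constraint are absent and that $f$ is $\mu$-strongly convex on $X$. Let $\kappa=2+6(L+\delta)/\mu$ and $0<\epsilon\le D/2$. A point $\hat x$ with $\mathbb E\|\hat x-x^*\|^2\le\epsilon^2$ can be found with an expected number of queries*

$$O\left(\Lambda(\kappa)\sqrt\kappa\,\log\frac D\epsilon+\Big(\frac{\sigma+\delta D}{\mu\epsilon}\Big)^p\right).$$

### 3.3 Optimality

The lower bounds already hold for a simple subclass of (1). Call a problem *normalized* if $X$ is the unit ball, $x_0=0$, the function $g$ and the equality constraint are absent, and $L=\sigma=\delta=1$.

Let $\mathsf{Opt}(\epsilon)$ be the infimum of the worst-case expected number of queries over all randomized algorithms that return $\hat x\in X$ with $\mathbb E[f(\hat x)-\Phi^*]\le\epsilon$ on every normalized problem. Let $\mathsf{Int}(\theta)$ be the analogous quantity for computing $Ph$ with root-mean-square error $\theta$ when $|h|_{\mathcal H}\le1$. In both definitions, the worst case includes the dimension $n$. Put

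$$p_{\rm opt}=\inf\{p>0:\mathsf{Opt}(\epsilon)=O(\epsilon^{-p})\},\qquad p_{\rm int}=\inf\{p>0:\mathsf{Int}(\theta)=O(\theta^{-p})\},$$

where $\epsilon,\theta\to0$.

**Theorem 3.3** *For every distribution $P$ and every seminorm that vanishes on constants and satisfies (2),*
$$p_{\rm opt}=\max\{1/2,\ p_{\rm int}\}.$$

**Theorem 3.4** *Let $P$ be uniform on $[0,1]^s$, let the seminorm be (5), and let $p$ be given by (6). The following hold as $\epsilon\to0$, with constants depending only on $r$ and $s$.*

*(a) If $r<3s/2$, then $\mathsf{Opt}(\epsilon)=\Theta(\epsilon^{-p})$. If $r\ge3s/2$, then $\mathsf{Opt}(\epsilon)$ is $\Omega(\epsilon^{-1/2})$ and $O(\Lambda(1/\epsilon)\,\epsilon^{-1/2})$.*

*(b) If (3) is replaced by $\sup_{x\in X}|\nabla_xF(x,\cdot)|_{\mathcal H}\le1$, then the complexity of the normalized class becomes $\Theta(\epsilon^{-1/2-3p/4})$. The lower bound holds even if every $F(\cdot,\xi)$ is convex.*

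Since $1/2+3p/4>\max\{1/2,p\}$ for $0<p<2$, part (b) shows that boundedness cannot replace the Lipschitz condition in Theorem 3.2.

## 4 Convergence Analysis

### 4.1 Estimates Along the Tree

The three lemmas in this subsection hold on every sample path. Define

$$S_v=\frac1{W_v}\sum_{t\in v}w_t\|x_t-z_v\|^2,\qquad\mathcal S_\ell=\sum_{v\in V_\ell}S_v.$$

By Jensen's inequality, $\|\bar x_v-z_v\|^2\le S_v$.

The linear part of $\pi_v$ is multiplication by a scalar $\gamma_v$, where $\gamma_\emptyset=1$ and $\gamma_{vi}=a_i\gamma_v$. For $vi\in V_\ell$, we have $W_{vi}\le2W_v/T_\ell$ and $W_{vi}\gamma_{vi}\le4W_v\gamma_v/T_\ell^2$. Therefore

$$W_v\le\omega_\ell,\qquad W_v\gamma_v\le\omega_\ell^2\quad(v\in V_\ell),\qquad w_t\le\omega.\tag{15}$$

**Lemma 4.1** *We have*
$$f(\bar x)-f(x^*)\le\sum_{u\in V_m}W_u\langle\nabla f(x_u^{\rm md}),\bar x_u-x^*\rangle+\frac{L\omega_m^2}2\mathcal S_m.$$

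*Proof* Put
$$\Gamma_v=\frac{W_v}{\gamma_v}\big[f(\pi_v(\bar x_v))-f(\pi_v(x^*))\big].$$
Let $v$ have $T$ children, and let $d_i=f(\pi_v(x^{\rm ag}_{v,i}))-f(\pi_v(x^*))$. By (7), $\pi_{vi}(\bar x_{vi})=\pi_v(x^{\rm ag}_{v,i})$. Convexity of $f\circ\pi_v$ then gives

$$f(\pi_{vi}(\bar x_{vi}))-f(\pi_{vi}(x^*))\ge d_i-(1-a_i)d_{i-1}.$$

Multiplying by $W_{vi}/\gamma_{vi}$, we obtain

$$\Gamma_{vi}\ge\frac{W_v}{\gamma_v}\cdot\frac{i(i+1)d_i-(i-1)i\,d_{i-1}}{T(T+1)}.$$

Since $x^{\rm ag}_{v,T}=\bar x_v$, summation yields $\Gamma_v\le\sum_i\Gamma_{vi}$. Hence $f(\bar x)-f(x^*)=\Gamma_\emptyset\le\sum_{u\in V_m}\Gamma_u$.

At a leaf $u$, smoothness and convexity of $f$, both applied at $x_u^{\rm md}=\pi_u(z_u)$, give

$$\Gamma_u\le W_u\langle\nabla f(x_u^{\rm md}),\bar x_u-x^*\rangle+\frac L2W_u\gamma_u\|\bar x_u-z_u\|^2.$$

The claim follows from (15). □

**Lemma 4.2** *With $\bar R=K\bar x+B\bar y-c$, we have*
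$$\sum_{u\in V_m}W_u\langle G_u,\bar x_u-x^*\rangle+g(\bar y)-g(y^*)+\frac\rho{2\omega}\|\bar R\|^2\le\frac{\rho\omega}2\|K\|^2D_*^2+\sum_{\ell=0}^m\frac{\eta_\ell}2\big(D_*^2-\mathcal S_\ell\big).$$

*Proof* Let $b_t=K(x_t-x^*)$, $q_t=B(y_t-y^*)$ and $R_t=b_t+q_t=Kx_t+By_t-c$. For a step $t$ at the leaf $u$, the optimality conditions of (9) and (10) give

$$\begin{aligned}
&w_t\big[\langle G_u,x_t-x^*\rangle+g(y_t)-g(y^*)\big]\\
&\quad\le w_t\langle\lambda_{t-1},R_t\rangle-\rho\omega\big[\langle b_t+q_{t-1},b_t\rangle+\langle R_t,q_t\rangle\big]\\
&\qquad+\sum_{\ell=0}^m\frac{\eta_\ell w_t}{2W_{u_\ell}}\big[\|x^*-z_{u_\ell}\|^2-\|x^*-x_t\|^2-\|x_t-z_{u_\ell}\|^2\big].
\end{aligned}\tag{16}$$

Expanding squares and using (11), we find

$$\langle b_t+q_{t-1},b_t\rangle+\langle R_t,q_t\rangle=\tfrac12\big(\|b_t+q_{t-1}\|^2+\|R_t\|^2+\|q_t\|^2-\|q_{t-1}\|^2\big),$$

$$w_t\langle\lambda_{t-1},R_t\rangle=\frac\omega{2\rho}\big(\|\lambda_{t-1}\|^2-\|\lambda_t\|^2\big)+\frac{\rho w_t^2}{2\omega}\|R_t\|^2.$$

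Since $w_t\le\omega$, the total coefficient of $\|R_t\|^2$ is nonpositive. The final value of $\lambda_t$ is $-(\rho/\omega)\bar R$. Thus the second line of (16), summed over $t$, is at most
$$\frac{\rho\omega}2\|q_0\|^2-\frac\rho{2\omega}\|\bar R\|^2.$$
Feasibility of $(x_0,y_0)$ gives $\|q_0\|\le\|K\|D_*$.

For $v\in V_\ell$, Jensen's inequality bounds the $\ell$th term in the third line of (16), summed over $t\in v$, by
$$\frac{\eta_\ell}2\big[\|x^*-z_v\|^2-\|x^*-\bar x_v\|^2-S_v\big].$$
The first two terms telescope along $V_\ell$, because $z_v=\bar x_{v^-}$. Finally, $g(\bar y)\le\sum_tw_tg(y_t)$. □

The next lemma shows that the proximal terms at one depth control the movement of the query points at the next.

**Lemma 4.3** *For $1\le\ell\le m$,*
$$\sum_{v\in V_\ell}W_v^2\|\Delta_v\|^2\le\frac{5\,\omega_{\ell-1}^4}{T_\ell}\,\mathcal S_{\ell-1}.$$

*Proof* Fix $v\in V_{\ell-1}$. Write $T=T_\ell$ and $\tilde x_i=(1-a_i)x^{\rm ag}_{v,i-1}+a_iz_{vi}$. Then $\Delta_{vi}=\gamma_v(\tilde x_i-z_v)$, so (15) gives

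$$W_{vi}^2\|\Delta_{vi}\|^2\le\frac{4\omega_{\ell-1}^4}{T^2(T+1)^2}\;i^2\|\tilde x_i-z_v\|^2.\tag{17}$$

Put $d_j=\|\bar x_{vj}-z_v\|^2$ and $H=\sum_{j=1}^Tjd_j$. Jensen's inequality gives $H\le T(T+1)S_v/2$.

For $i\ge2$, the center $z_{vi}$ is the average over the $(i-1)$th child of $v$. Hence

$$i^2\|\tilde x_i-z_v\|^2\le i^2\Big[\frac{2H}{i(i+1)}+\frac{2d_{i-1}}{i+1}\Big]\le2H+4(i-1)d_{i-1}.$$

The sum over $i=2,\dots,T$ is at most $2(T+1)H\le T(T+1)^2S_v$. By (17), these children contribute at most $4\omega_{\ell-1}^4S_v/T$.

For $i=1$, we have $\tilde x_1=z_{v1}$. If $v$ is the first node of its depth, then $\tilde x_1=z_v=x_0$. Otherwise $\tilde x_1=\bar x_{v^-T}$ and $z_v=\bar x_{v^-}$. A weighted mean minimizes the weighted sum of squared distances, so

$$\frac2{T+1}\|\tilde x_1-z_v\|^2\le\sum_{j=1}^T\frac{2j}{T(T+1)}\|\bar x_{v^-j}-\bar x_{v^-}\|^2\le S_{v^-}.$$

By (17), the first child contributes at most $\omega_{\ell-1}^4S_{v^-}/T$. Summing over $v$ completes the proof. □

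### 4.2 Proof of Theorem 3.1

*Proof* The vector $x_t$ is a Lipschitz function of $G_u$, $\lambda_{t-1}$, $By_{t-1}$ and the centers. The optimality condition of (10) shows that $By_t$ is a Lipschitz function of $x_t$ and $\lambda_{t-1}$. By induction, all $x_t$, $By_t$, $\lambda_t$ and $G_v$ are square integrable.

Define the quadrature errors

$$e_\emptyset=G_\emptyset-\nabla f(x_0),\qquad e_{vi}=G_{vi}-G_v-\big[\nabla f(x_{vi}^{\rm md})-\nabla f(x_v^{\rm md})\big].$$

At a leaf $u$, we have $G_u-\nabla f(x_u^{\rm md})=\sum_\ell e_{u_\ell}$. Grouping the leaves by ancestors gives

$$\sum_{u\in V_m}W_u\langle\nabla f(x_u^{\rm md})-G_u,\bar x_u-x^*\rangle=\sum_{\ell=0}^m\sum_{v\in V_\ell}W_v\langle e_v,x^*-\bar x_v\rangle.$$

The center $z_v$ is determined before $e_v$ is drawn, so $\mathbb E\langle e_v,x^*-z_v\rangle=0$. For $v\in V_\ell$, Young's inequality gives

$$W_v\langle e_v,z_v-\bar x_v\rangle\le\frac{W_v^2\|e_v\|^2}{\beta_\ell}+\frac{\beta_\ell}4S_v.$$

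Add Lemmas 4.1 and 4.2, and use $\sum_\ell\beta_\ell\le2\beta$. The left side of (13) is then at most

$$\Big(\beta+\frac{L\omega_m^2}2+\frac{\rho\omega\|K\|^2}2\Big)D_*^2+\sum_{\ell=0}^m\mathbb E\Big[\frac1{\beta_\ell}\sum_{v\in V_\ell}W_v^2\|e_v\|^2-\frac{\beta_\ell}4\mathcal S_\ell\Big].\tag{18}$$

The error at the root contributes at most $\tau_0^2/\beta$. For $v\in V_\ell$ with $\ell\ge1$, conditions (3) and (8) give $\mathbb E\|e_v\|^2\le\tau_\ell^2\,\mathbb E\|\Delta_v\|^2$. By Lemma 4.3 and (12), the errors at depth $\ell$ contribute at most

$$\frac{5\tau_\ell^2\omega_{\ell-1}^4}{\beta_\ell T_\ell}\,\mathbb E[\mathcal S_{\ell-1}]=\frac5{32}\,\beta_{\ell-1}\,\mathbb E[\mathcal S_{\ell-1}].$$

This is absorbed by the negative term at depth $\ell-1$ in (18). □

### 4.3 Proofs of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2* Set

$$\beta=\frac\epsilon{4D^2},\qquad\tau_0=\beta D,\qquad M=\max\Big\{1,\Big\lceil\frac{2\omega_m\|K\|DD_\lambda}\epsilon\Big\rceil\Big\},\qquad\rho=\frac{\omega D_\lambda^2}\epsilon.$$

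We take $N_\ell=2^{j_\ell}$, with integers $0=j_0<\dots<j_m=j$ chosen below so that

$$2^{j-m}\ge\sqrt{2\kappa}.\tag{19}$$

Then $L\omega_m^2\le2\beta$, and (13) yields

$$\mathbb E\Big[f(\bar x)+g(\bar y)-\Phi^*+\frac{D_\lambda^2}{2\epsilon}\|\bar R\|^2\Big]\le\epsilon.$$

This proves the bound on the primal residual. If $\|\lambda^*\|\le D_\lambda$, then the residual is at least $-D_\lambda\|\bar R\|$. Thus $a=D_\lambda\mathbb E\|\bar R\|/\epsilon$ satisfies $a^2/2-a\le1$, which gives $a<3$.

The number of ADMM steps is
$$MN_m\le2^j+2^{m+1}\|K\|DD_\lambda/\epsilon.$$

The root uses $O(1+(\sigma D/\epsilon)^p)$ queries on average. Each evaluation of the integrand in (8) takes two queries. By (12) and $p\le2$, the other nodes use on average at most

$$2C_0\sum_{\ell=1}^mN_\ell\Big[1+\Big(\frac\delta{\tau_\ell}\Big)^p\Big]\le4C_02^j+2C_0\Big(\frac\delta\beta\Big)^p\Sigma,\qquad\Sigma:=\sum_{\ell=1}^m64^\ell\,T_\ell\,N_{\ell-1}^{1-2p}.\tag{20}$$

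Let $\nu=|p-1/2|$. We distinguish three cases.

*Case $p>1/2$.* Given $j$, put
$$j_\ell=\min\{j,\ j_{\ell-1}+1+\lfloor\nu j_{\ell-1}\rfloor\},$$
stopping when $j_\ell=j$. Then $j_\ell\ge(1+\nu)^{\ell-1}$ for $1\le\ell<m$, so $m=O(\log 2j)$. Moreover, $T_\ell\le2N_{\ell-1}^\nu$. It follows that
$$\Sigma\le2\sum_{\ell=1}^m64^\ell2^{-\nu j_{\ell-1}}=O(1).$$

*Case $p<1/2$.* Given $j$, put
$$j_\ell=j_{\ell-1}+\lceil\nu(j-j_{\ell-1})\rceil,$$
again stopping when $j_\ell=j$. Then $0\le j-j_\ell\le(1-\nu)^\ell j$, so $m=O(\log2j)$. Moreover, $T_\ell\le2(N_m/N_{\ell-1})^{1-2p}$, which gives $\Sigma\le4\cdot64^mN_m^{1-2p}$. By (19), $\delta/\beta\le4\kappa\le N_m^2$. Hence
$$(\delta/\beta)^p\,\Sigma\le4\cdot64^m\,2^j.$$

In these two cases, choose the least $j\ge1$ that satisfies (19). Since $m=O(\log2j)$, we obtain
$$j\le\tfrac12\log_2\kappa+O(\log\log4\kappa),\qquad m=O(\log\log4\kappa).$$
The asserted counts follow.

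*Case $p=1/2$.* Take $m=\big\lceil(\tfrac12\log_22\kappa)^{1/2}\big\rceil$ and $T_\ell=2^{m+1}$ for all $\ell$. Then $j-m=m^2$, so (19) holds. We also have $2^j\le8^m\sqrt{2\kappa}$, $\Sigma\le4\cdot128^m$ and $(\delta/\beta)^{1/2}\le2\sqrt\kappa$. The asserted counts follow again. □

*Proof of Corollary 3.1* Put $\hat x_0=x_0$ and $D_i=2^{-i}D$. Obtain $\hat x_{i+1}$ by running Algorithm 1 from $\hat x_i$, with $\beta=\mu/24$, $\tau_0=\beta D_i$, and the tree constructed above for the stated $\kappa$. At the root, replace $\sigma$ by the known bound $\sigma_i=\sigma+\delta\|\hat x_i-x_0\|$.

As before, $L\omega_m^2\le2\beta$ and $\delta/\beta\le4\kappa$. If $\mathbb E\|\hat x_i-x^*\|^2\le D_i^2$, then (13) and strong convexity give

$$\frac\mu2\,\mathbb E\|\hat x_{i+1}-x^*\|^2\le3\beta D_i^2=\frac\mu2D_{i+1}^2.$$

Thus $\lceil\log_2(D/\epsilon)\rceil$ runs suffice. Since $p\le2$, we have $\mathbb E[\sigma_i^p]\le(\sigma+2\delta D)^p$. By the estimates of (20), run $i$ costs
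$$O\Big(\Lambda(\kappa)\sqrt\kappa+\Big(\frac{\sigma+\delta D}{\mu D_i}\Big)^p\Big)$$
queries on average. Summing over $i$ proves the claim. □

### 4.4 Proof of Theorem 3.3

We first construct a family of hard problems. It combines the disjoint bumps of [21] with the max-type functions of [19], smoothed locally as in [20] and hidden in random directions as in [10].

**Lemma 4.4** *Let $T\ge1$ be an integer. Let $\psi_1,\dots,\psi_k\ge0$ have disjoint supports and a common mean $P\psi_j=\bar\psi>0$. For some $n$, there is a finite family of functions on the unit ball of $\mathbb R^n$ of the form*
$$F(x,\xi)=\sum_{j=1}^k\psi_j(\xi)\,\phi_j(x^{(j)}),\qquad x=(x^{(1)},\dots,x^{(k)}),$$
*with the following properties.*

*(i) Each $\phi_j$ is convex and differentiable with $\|\nabla\phi_j\|\le1$, and is linear if $T=1$. The gradient of $f$ is Lipschitz with constant $32\bar\psi\sqrt k\,T^{3/2}$.*

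*(ii) Any algorithm that uses at most $kT/64$ queries on average on every member has expected error greater than $\frac14\bar\psi\sqrt{k/T}$ on some member.*

*Proof* Each block $x^{(j)}$ consists of $T$ groups of $n_0$ coordinates. Let $u_{ji}$ be supported on the $i$th group of block $j$, with independent uniform entries $\pm n_0^{-1/2}$. These vectors are independent and orthonormal. Put $\zeta=1/(8T\sqrt{kT})$ and

$$H_j(z)=\max_{i\le T}\{\langle u_{ji},z\rangle-(i-1)\zeta\},\qquad\phi_j(z)=\min_{z'}\Big\{H_j(z')+\frac2\zeta\|z'-z\|^2\Big\}.$$

Thus $\phi_j$ is a Moreau envelope of a convex $1$-Lipschitz function. It is convex and $1$-Lipschitz, its gradient is $(4/\zeta)$-Lipschitz, and $H_j-\zeta/8\le\phi_j\le H_j$. The minimizing $z'$ lies within distance $\zeta/4$ of $z$. For $T=1$, take $\phi_j=H_j$ instead. Since $f=\bar\psi\sum_j\phi_j$ is block separable, (i) follows.

The unit vector with blocks $-(kT)^{-1/2}\sum_iu_{ji}$ shows that

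$$\Phi^*\le-\bar\psi\sqrt{k/T}.\tag{21}$$

Now truncate the algorithm after $\lfloor kT/16\rfloor$ queries, returning $0$ if it has not stopped. A query *touches* block $j$ if $\psi_j(\xi)>0$. Each query touches at most one block. Consider a simulated oracle that answers the $i$th query touching block $j$ using only the first $\min\{i,T\}$ affine pieces of $H_j$. Call $u_{ji}$ *hidden* until that query has been answered.

In the simulated run, the hidden vectors keep their original distribution conditionally on the history. Consider the event that
$$|\langle u_{ji},x^{(j)}\rangle|\le\zeta/8$$
for every query or output point $x$ and every $u_{ji}$ that is hidden when $x$ is chosen. By Chebyshev's inequality, each of these conditions fails with probability at most $64/(n_0\zeta^2)$. For large $n_0$, the event has probability at least $3/4$.

On this event, consider the $i$th query touching block $j$, with $i<T$. Throughout the ball of radius $\zeta/4$ around $x^{(j)}$, piece $i$ exceeds every later piece by at least $\zeta/4$. The truncated and full envelopes therefore have the same minimizer, value and gradient at $x^{(j)}$. By induction, the simulated and true runs coincide.

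Let $\hat x$ be the output on this event. If block $j$ was touched fewer than $T$ times, then $u_{jT}$ is hidden, and $\phi_j(\hat x^{(j)})\ge-T\zeta$. There are at most $k/16$ other blocks. For these, averaging the affine pieces gives
$$\phi_j(\hat x^{(j)})\ge-\|\hat x^{(j)}\|/\sqrt T-T\zeta.$$
The Cauchy–Schwarz inequality now yields
$$f(\hat x)\ge-\Big(\frac14+\frac18\Big)\bar\psi\sqrt{k/T}.$$

By Markov's inequality, truncation affects the true run with probability at most $1/4$. In view of (21), the original algorithm has error at least $\frac58\bar\psi\sqrt{k/T}$ with probability at least $1/2$. Its error is always nonnegative, which proves (ii). □

*Proof of Theorem 3.3* By (4), $p_{\rm int}\le2$. If $p_{\rm int}=2$, apply Theorem 3.2 with the scheme (4). Otherwise, apply Lemma 3.1 and Theorem 3.2 for each $p\in(p_{\rm int},2)$. In both cases, $p_{\rm opt}\le\max\{1/2,p_{\rm int}\}$.

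Next, apply Lemma 4.4 with $k=1$ and $\psi_1\equiv1/(32T^{3/2})$. The resulting problems are normalized, because their gradients do not depend on $\xi$. With $T/64$ queries, the error exceeds $1/(128T^2)$. This recovers the classical bound

$$\mathsf{Opt}(\epsilon)=\Omega(\epsilon^{-1/2}).\tag{22}$$

It remains to show that $p_{\rm int}\le p_{\rm opt}$. Let $|h|_{\mathcal H}\le1$. After dividing $h$ by $\max\{1,\bar J\}$, we may assume that $b_0=h(\xi_0)$ is within distance $1$ of $Ph$. For $i=0,1,\dots$, put $\mu_i=2^{-i}$, and run an $\epsilon$-accurate optimization algorithm on the normalized problem

$$F_i(x,\xi)=\langle h(\xi)-b_i,x\rangle+\frac{\mu_i}2\|x\|^2.$$

Each query costs one evaluation of $h$. Given the output $\hat x_i$, set $b_{i+1}=b_i-\mu_i\hat x_i$.

Write $d_i=Ph-b_i$. The exact minimizer is $x_i^*=-d_i/\max\{\mu_i,\|d_i\|\}$. Hence

$$\|d_{i+1}\|\le(\|d_i\|-\mu_i)_++Z_i,\qquad Z_i:=\mu_i\|\hat x_i-x_i^*\|.$$

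Strong convexity gives $\mathbb E[Z_i^2]\le2\mu_i\epsilon$. Since $(Z-a)_+\le Z^2/(4a)$ for $a>0$, it follows that

$$\mathbb E(\|d_{i+1}\|-\mu_{i+1})_+\le\mathbb E(\|d_i\|-\mu_i)_++\epsilon.$$

After $j=\lceil\log_2(1/\epsilon)\rceil$ rounds, we have $\mathbb E\|d_j\|\le\epsilon':=(j+1)\epsilon$.

To control the second moment, produce five independent estimates. Return one that minimizes the radius of a ball centered at it and containing three of the five. If three estimates lie within distance $t$ of $Ph$, then the returned one lies within distance $3t$. Its error therefore exceeds $3t$ with probability at most $10(\epsilon'/t)^3$, and its root-mean-square error is $O(\epsilon')$.

Thus, for small $\epsilon$ and a constant $C$ depending only on $\bar J$,

$$\mathsf{Int}\big(C\epsilon\log(1/\epsilon)\big)\le C\log(1/\epsilon)\,\big(1+\mathsf{Opt}(\epsilon)\big).$$

This gives $p_{\rm int}\le p_{\rm opt}$. □

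### 4.5 Proof of Theorem 3.4

*Proof* We begin with the upper bounds. Those in (a) follow from Theorem 3.2, since $p>1/2$ exactly when $r<3s/2$.

For (b), take $m=M=1$, $T_1=T=\lceil2/\sqrt\epsilon\rceil$ and $\beta=\epsilon/10$. Omit the quadrature at the root. At each leaf, let $G_u$ be a fresh unbiased estimate of $\nabla f(x_u^{\rm md})$ with root-mean-square error $\beta\sqrt T$. This is essentially SAI with its sample replaced by a quadrature.

The derivation of (18) applies with $e_\emptyset=0$ and $e_u=G_u-\nabla f(x_u^{\rm md})$. Since $\sum_uW_u^2\le2/T$, the expected error is at most $5\beta+2/T^2\le\epsilon$. The cost is
$$O\big(T(\beta\sqrt T)^{-p}\big)=O(\epsilon^{-1/2-3p/4}).$$

We turn to the lower bounds. Fix a nonzero smooth function $\psi\ge0$, supported in $(0,1)^s$, whose derivatives of orders $1,\dots,r$ are bounded by one. Let $c_0=\int\psi$. Divide the cube into $k$ equal subcubes with lower corners $\xi_j$, where $k$ is an $s$th power, and put

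$$\psi_j(\xi)=k^{-r/s}\,\psi\big(k^{1/s}(\xi-\xi_j)\big).$$

Then $\bar\psi\sqrt k=c_0k^{-1/p}$. The functions in Lemma 4.4 are convex in $x$, and they satisfy $|\nabla_xF(x,\cdot)|_{\mathcal H}\le1$ for all $x$.

For (a), take $T=1$. The functions are linear in $x$, so the problems are normalized. With $k/64$ queries, the error exceeds $c_0k^{-1/p}/4$. Hence $\mathsf{Opt}(\epsilon)=\Omega(\epsilon^{-p})$. Together with (22), this proves (a).

For (b), let $k$ be large and take
$$T=\big\lfloor\big(k^{1/p}/(32c_0)\big)^{2/3}\big\rfloor.$$
Then $\nabla f$ is $1$-Lipschitz. With $kT/64=\Theta(T^{1+3p/2})$ queries, the error exceeds $c_0k^{-1/p}/(4\sqrt T)=\Theta(T^{-2})$. Choose the largest admissible $k$ for which this error bound is at least $\epsilon$. Then $T=\Theta(\epsilon^{-1/2})$, and the lower bound $\Omega(\epsilon^{-1/2-3p/4})$ follows. □

## 5 Examples

The following examples are consequences of the theorems; we report no numerical experiments. All problem constants are held fixed, a solution is assumed to exist, and $\tilde O$ hides powers of $\log(1/\epsilon)$.

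### 5.1 Total Variation Regularized Inversion

Consider a continuous version of the first test problem in [1],

$$\min_{x\in\mathbb R^n}\ \mathbb E\Big[\tfrac12\|A(\xi)x-b(\xi)\|^2\Big]+\|Kx\|_{2,1},\qquad\xi\in[0,1],$$

where $K$ is a scaled discrete gradient, and $A$ and $b$ are twice continuously differentiable. Assumption (3) holds for the seminorm (5) with $r=2$, with $\delta$ any positive bound on the first two derivatives of $A(\xi)^TA(\xi)$. By (6), $p=2/5$.

Theorem 3.2 gives $\tilde O(\epsilon^{-1/2})$ expected queries and $\tilde O(\epsilon^{-1})$ ADMM steps. Up to logarithms, the query count is that of an accelerated method with exact gradients of $f$.

### 5.2 Integrands of Mixed Smoothness

Let $P$ be uniform on $[0,1]^s$, let $r\ge1$ be an integer, and put
$$|h|_{\mathcal H}^2=\sum_{i=1}^n\|h_i-h_i(\xi_0)\|_{H^r_{\rm mix}}^2.$$
Ullrich [24] gives linear randomized rules with $k$ nodes on average and root-mean-square error $O(k^{-r-1/2})$ on the unit ball of the scalar Sobolev space $H^r_{\rm mix}$ of dominating mixed smoothness. Apply such a rule to each coordinate of $h-h(\xi_0)$, with common nodes, and sum the squared errors. This gives a scheme of exponent $p=2/(2r+1)$.

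Under (3), mixed smoothness $r=2$ therefore suffices for $\tilde O(\epsilon^{-1/2})$ queries in every fixed scenario dimension $s$. The table compares the exponents of $1/\epsilon$ in the query bounds. The finite-sum column grants the additional assumptions listed in Sect. 2.

| Space of integrands | One integral | Quadrature at each iteration | Finite-sum bound | Algorithm 1 |
|---|---|---|---|---|
| Envelope only | 2 | 2 | 2 | 2 |
| $C^1([0,1]^2)$ | 1 | 5/4 | 1 | 1 |
| $C^1([0,1])$ or $H^1_{\rm mix}$ | 2/3 | 1 | 5/6 | **2/3** |
| $C^2([0,1])$ or $H^2_{\rm mix}$ | 2/5 | 4/5 | 7/10 | **1/2** |

## 6 Conclusions

When scenarios can be chosen and (3) holds, the query exponent of smooth convex stochastic optimization is the larger of the exponents of integration and of deterministic optimization. A nested accelerated ADMM attains this exponent, with linear constraints and unbounded feasible sets. For $C^r$ scenario gradients that are only bounded in $\mathcal H$, the exponent is strictly larger, and using a fresh quadrature at every iteration is optimal.

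Our bounds hold in expectation and use known problem constants. They count queries and ADMM steps, but not the arithmetic needed to construct quadrature weights. The overhead $\Lambda$ comes from a constant loss at each depth of the tree. We have not determined whether it can be removed when $p\le1/2$.
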